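# Using every ellipse: Optimal copunctal point estimation for personalized color perception

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the color perception model of Chen, Xu, Wang and Pananjady (2024), the major axes of a person's color discrimination ellipses meet at a copunctal point. Their main theorem bounds the error in locating this point through the best pair among $N$ estimated ellipses, so the other ellipses contribute nothing. We give an estimator that pools all $N$ ellipses under both systematic and random errors. Its guarantee holds for any placement of the reference colors in any fixed dimension, and it comes with lower bounds. In the deterministic setting of the earlier theorem, it is optimal within a factor of two. With $M$ perceptual adjustment queries of noise level $\sigma$ at each of $N$ well-spread colors, we improve the error from $\sigma/\sqrt M$ to $\sigma/\sqrt{NM\kappa}$, where $\kappa$ is the condition number of the metrics. No query strategy achieves a better rate.

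## 1. Introduction

The colors that a person confuses with a given reference color form roughly an ellipse in the chromaticity plane. Chen et al. (2024) proposed that, for every individual, the major axes of these ellipses pass through a common *copunctal point*. Locating this point describes a person's color vision more finely than a diagnostic category does.

Their method estimates a metric at each reference color, draws an error cone around each estimated axis, and intersects the cones. Their Theorem 3.2 states that, under an angle condition on all pairs of cones, metric estimates with operator norm errors $\tau_n$ and eigenvalue gaps $\widehat g_n$ give

$$\|\widehat w-w^\star\|\lesssim\min_{i,j}\;C_{ij}\,\|z_i-z_j\|\left(\frac{\tau_i}{\widehat g_i}\vee\frac{\tau_j}{\widehat g_j}\right).\tag{1}$$

Here the $z_n$ are the reference colors and $C_{ij}$ is a geometric factor. With $M$ perceptual adjustment queries (PAQs) per color, this yields an error of order $\sigma/\sqrt M$ at best.

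This bound misses two sources of information. First, independent errors at different colors partly cancel. Second, PAQ noise is multiplicative, so the axis of a long, thin ellipse can be measured far more precisely than the operator norm error suggests. Such ellipses are the ones that describe severe color-blindness. We use both sources and show that nothing further can be gained in the minimax sense.

### 1.1. Our contributions and organization

Section 2 sets up an error model that contains the setting of (1). Section 3 presents the estimator and the main theorem (Theorem 3.1), compares it with (1), and gives lower bounds. Section 4 treats PAQs. Fixed query directions already gain a factor $\sqrt N$, with as few as six queries per color. Adaptive directions gain a further $\sqrt\kappa$ and are minimax optimal. Proofs are in the appendices. Our results concern statistical error; we make no claim about running time.

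### 1.2. Related work

The closest work is Chen et al. (2024), and we know of no later improvement of their bound. PAQs and their noise model are due to Xu et al. (2023).

Locating a point from noisy lines is also studied as triangulation. For bounded errors in the plane, Isler & Bajcsy (2006) show that a constant number of sensors does nearly as well as all of them. Scholefield et al. (2018) obtain fast rates for a circular camera array by exploiting the sharp edge of uniform noise. Hu et al. (2025) prove $\sqrt N$-consistency and asymptotic efficiency for i.i.d. Gaussian angle errors. These averaging results do not apply to axes estimated from a few queries, whose angles can be biased and have different unknown distributions. We avoid estimating the individual axes, and obtain finite-sample bounds that also allow systematic errors.

Several of our tools are classical. Building an estimator from pairwise tests goes back to Le Cam (1973) and Birgé (2006). Linear tests between convex hypotheses are developed by Goldenshluger et al. (2015), and measuring difficulty by a modulus of continuity follows Donoho & Liu (1991). The Rayleigh quotient inequality in Appendix A is the rank-one curvature lemma of Vu & Lei (2013). Our calibration step uses the volume-doubling idea behind barycentric spanners (Awerbuch & Kleinberg, 2008).

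### 1.3. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|v\|_A^2=v^\top Av$ and $x_+=x\vee0$. A random variable $X$ has *variance proxy* $s^2$ if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$. Throughout, $N\ge2$, $\delta\in(0,1/4]$ and $\ell=\log(N/\delta)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension $d$ and, for PAQs, on the noise ceiling $\bar\eta$.

## 2. Forward model and problem formulation

### 2.1. The color perception model

The reference colors are $z_1,\dots,z_N\in\mathbb R^d$, where $d\ge2$. The chromaticity plane is the case $d=2$. The copunctal point $w^\star$ lies in $\mathcal W=\mathbb R^d\setminus\{z_1,\dots,z_N\}$. Perception near $z_n$ is described by a positive definite metric $\Sigma_n^\star$, and $w^\star-z_n$ is an eigenvector for its smallest eigenvalue. Define

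$$\Pi_n(w)=\frac{(w-z_n)(w-z_n)^\top}{\|w-z_n\|^2},\qquad P_n=I-\Pi_n(w^\star),\qquad r_n=\|w^\star-z_n\|,\qquad r_{\min}=\min_n r_n.$$

For examples only, we call the references *well spread* if all $r_n\asymp1$ and $\lambda_{\min}(N^{-1}\sum_nP_n)\asymp1$.

### 2.2. Problem statement

We wish to recover $w^\star$ from metric estimates of the following form.

**Assumption 2.1.** For known numbers $g_n\ge0$, $\tau_n\ge0$ and $\nu_n>0$, we observe $\widehat\Sigma_n=S_n+B_n+W_n$, where the three matrices are symmetric and:

1. The vector $w^\star-z_n$ is an eigenvector of $S_n$ for its smallest eigenvalue, and the other eigenvalues are larger by at least $g_n$.
2. The systematic error satisfies $\|B_n\|_{\rm op}\le\tau_n$.
3. The random errors $W_n$ are independent, and $\langle W_n,X\rangle$ has variance proxy $\nu_n^2\|X\|_F^2$ for every symmetric $X$.

The matrices $S_n$ and $B_n$ may depend arbitrarily on the random errors.

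The setting of (1) is the case $S_n=\Sigma_n^\star$, $W_n=0$. There $\nu_n$ is arbitrary, and Weyl's inequality allows $g_n=(\widehat g_n-2\tau_n)_+$, so no additional knowledge is needed. For PAQs we compute $g_n$ and $\nu_n$ from the responses.

## 3. A pooled estimator and guarantees

### 3.1. A comparison-based estimator

**Step 1: Comparing two candidates at one color.** For $w,w'\in\mathcal W$, let $s_n(w,w')$ be the sine of the angle between the lines joining $z_n$ to $w$ and to $w'$. Put

$$U_n(w,w')=\frac{\Pi_n(w)-\Pi_n(w')}{s_n(w,w')},\qquad h_n(w,w')=\frac{\big(g_ns_n(w,w')-2\tau_n\big)_+}{\nu_n},$$

with $U_n=0$ when $s_n=0$. The sign of $\langle\widehat\Sigma_n,U_n\rangle$ tells which candidate direction has the smaller Rayleigh quotient. The weight $h_n$ measures the part of their separation that systematic error cannot explain.

**Step 2: Pooling the comparisons.** Define

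$$T(w,w')=\sum_{n=1}^N\frac{h_n(w,w')}{\nu_n}\big\langle\widehat\Sigma_n,U_n(w,w')\big\rangle,\qquad \operatorname{rad}(w)=\sup\{\|w'-w\|:T(w',w)\le0\}.$$

Thus $\operatorname{rad}(w)$ is the distance to the farthest candidate that does at least as well as $w$.

**Step 3: Choosing the point.** Output any $\widehat w\in\mathbb R^d$ such that

$$\|\widehat w-w\|\le\operatorname{rad}(w)\quad\text{for all }w\in\mathcal W.\tag{2}$$

Such a point exists. If all radii are infinite, any point works. Otherwise, antisymmetry of $T$ gives $\|w-w'\|\le\operatorname{rad}(w)\vee\operatorname{rad}(w')$. A sequence minimizing $\operatorname{rad}$ is therefore bounded, and each of its limit points satisfies (2). All conditions are semialgebraic, so the choice can be made measurably.

When all $\tau_n=0$, we have $T(w,w')=\mathcal L(w)-\mathcal L(w')$ with

$$\mathcal L(w)=\sum_{n=1}^N\frac{g_n}{\nu_n^2}\,\frac{(w-z_n)^\top\widehat\Sigma_n(w-z_n)}{\|w-z_n\|^2}.$$

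Any minimizer of this rational function of $d$ variables then satisfies (2).

### 3.2. Copunctal point estimation bounds

The error is governed by

$$D(w)^2=\sum_{n=1}^Nh_n(w,w^\star)^2,\qquad\Omega(t)=\sup\{\|w-w^\star\|:w\in\mathcal W,\ D(w)^2\le t\}.$$

**Theorem 3.1.** *Under Assumption 2.1, the estimator (2) satisfies the following.*

*(a) If all $W_n=0$, then $\|\widehat w-w^\star\|\le\Omega(0)$.*

*(b) In general, $\|\widehat w-w^\star\|\le\Omega(C\log(N/\delta))$ with probability at least $1-\delta$.*

*(c) Suppose all $\tau_n=0$, and let $\mathcal I=\sum_ng_n^2P_n/(\nu_n^2r_n^2)$. If $r_{\min}^2\lambda_{\min}(\mathcal I)\ge C\log(N/\delta)$, then with probability at least $1-\delta$,*

$$\|\widehat w-w^\star\|\le C\sqrt{\frac{\log(1/\delta)}{\lambda_{\min}(\mathcal I)}}.$$

When the error is small compared with $r_{\min}$, the modulus $\Omega$ is comparable to the radius of an explicit convex set:

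$$\rho(t)=\sup\Big\{\|v\|:\sum_n\nu_n^{-2}\big(g_n\|P_nv\|/r_n-2\tau_n\big)_+^2\le t\Big\}.$$

**Lemma 3.2.** *If $\rho(t)\le r_{\min}/2$, then $\frac23\rho(t)\le\Omega(t)\le2\rho(t)$. Also, $\rho(Kt)\le\sqrt K\rho(t)$ for all $t\ge0$ and $K\ge1$.*

For well-spread references with common $g,\tau,\nu$, the triangle inequality in $\mathbb R^N$ gives $\rho(t)\lesssim(\tau+\nu\sqrt{t/N})/g$. Hence, once the right side below is small enough,

$$\|\widehat w-w^\star\|\lesssim\frac\tau g+\frac\nu g\sqrt{\frac{\log(N/\delta)}N}.$$

The bound (1) counts both errors as systematic and gives only $(\tau+\nu)/g$.

Keeping just two references in part (a) already sharpens (1).

**Corollary 3.3.** *Let $d=2$, let all $W_n=0$, and put $\beta_n=2\tau_n/g_n$. Suppose $g_i,g_j>0$ and the estimated major axes at $z_i,z_j$ form a triangle with the segment $z_iz_j$, with base angles $\theta_i,\theta_j$. If $\beta_i+\beta_j\le\frac14\sin(\theta_i+\theta_j)$, then*

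$$\|\widehat w-w^\star\|\le8\|z_i-z_j\|\,\frac{\beta_i\sin\theta_j+\beta_j\sin\theta_i}{\sin^2(\theta_i+\theta_j)}.$$

For acute angles and $\theta=\theta_i\vee\theta_j$, the factor in (1) satisfies $C_{ij}\ge(3\vee6\cot\theta)/\cos^2\theta\ge2/(\sin\theta\cos^2\theta)$. Since $\sin(\theta_i+\theta_j)\ge\sin\theta\cos\theta$, the fraction above is at most $C_{ij}(\beta_i\vee\beta_j)$. With $g_n=\widehat g_n-2\tau_n$, the hypothesis also gives $\beta_n\le2.5\,\tau_n/\widehat g_n$ for $n=i,j$. We thus recover the $(i,j)$ term of (1), and improve it by an unbounded factor when, for example, $\theta_j=\pi/4$ and $\theta_i\to\pi/2$.

Some angular margin is needed in (1) as well: at equality in its angle condition, two cones have an unbounded intersection. Also, Theorem 3.1 holds with the same proof if $\mathcal W$ is replaced by any subset containing $w^\star$, even a data-dependent one. Taking the intersection of valid error cones makes the limit point in Step 3 a feasible output of the earlier algorithm, so it retains every guarantee of that algorithm.

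We now turn to lower bounds.

**Theorem 3.4.** *(a) Fix $w^\star$ and all $z_n,g_n,\tau_n,\nu_n$. For any $0\le r<\Omega(\log\frac1{4\delta})$, there are two instances of Assumption 2.1, one with copunctal point $w^\star$, such that every estimator has error greater than $r/2$ with probability at least $\delta$ on one of them. If $r<\Omega(0)$, the instances can be chosen with all $W_n=0$ and identical data.*

*(b) For $N\ge16$, there are $N$ planar instances, sharing $z_n,g_n,\nu_n$ and having $\tau_n=0$, with two properties. Each satisfies $\Omega(t)\le20\sqrt{t/\log N}$ for $t\le(\log N)/1200$. Every estimator has error at least $1/2$ with probability at least $1/2$ on one of them.*

Theorem 3.1(a) is therefore optimal within a factor of two for every configuration. By Lemma 3.2, part (b) is optimal up to constants when $\delta\le1/(N\vee8)$ and $\rho(C\ell)\le r_{\min}/2$, and so is part (c) when $\delta\le1/8$. Theorem 3.4(b) shows that the $\log N$ in Theorem 3.1(b) cannot be removed in general.

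## 4. Copunctal point estimation from perceptual adjustment queries

### 4.1. The PAQ model and two query designs

Now let $d=2$. A PAQ at $z_n$ along a vector $a\ne0$ returns $\gamma>0$ with

$$\gamma^2\,a^\top\Sigma_n^\star a=1+\eta.$$

The noise variables are i.i.d. with mean zero and $|\eta|\le\eta^\uparrow$, where $0<\eta^\uparrow\le\bar\eta$ for a fixed $\bar\eta<1$. The bound $\eta^\uparrow$ is known, but the distribution is not. As in Chen et al. (2024), set $\sigma=2\eta^\uparrow/(1-(\eta^\uparrow)^2)$.

Let $y_1=(1,0)^\top$, $y_2=(0,1)^\top$ and $y_3=y_1+y_2$. For an invertible matrix $A$, a *batch in frame $A$* asks $M_n$ queries along each $Ay_k$. It returns the symmetric matrix whose quadratic form at each $Ay_k$ equals the corresponding average of $\gamma^{-2}$.

**Fixed design.** Take two batches in frame $I$, giving $\widetilde\Sigma_n$ and $\widehat\Sigma_n$. With $\widetilde g_n$ the eigenvalue gap of $\widetilde\Sigma_n$, set

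$$\nu_n=C_1\sigma\operatorname{tr}(\widetilde\Sigma_n)/\sqrt{M_n},\qquad g_n=(\widetilde g_n-C_2\nu_n\sqrt\ell)_+.$$

**Adaptive design.** First run the calibration of Lemma C.1, which finds $\Gamma_n$ with $c_0\Gamma_n\preceq\Sigma_n^\star\preceq4\Gamma_n$. Let its eigenvalues be $\Lambda_1\ge\Lambda_2$, with orthonormal eigenvectors $f_1,f_2$. If $\Lambda_1\le C_3\Lambda_2$, use the fixed design at this color. Otherwise take one batch in frame $[f_1/\sqrt{\Lambda_1},\,f_2/\sqrt{\Lambda_2}]$, giving $\widehat\Sigma_n$, and set

$$\nu_n=C_4\sigma\sqrt{\Lambda_1\Lambda_2/M_n},\qquad g_n=c_0\Lambda_1/4.$$

Here $C_1,\dots,C_4$ are sufficiently large constants. Both designs finish by applying (2) with all $\tau_n=0$.

### 4.2. Optimal estimation bounds for PAQs

Let $\kappa_n$ be the condition number of $\Sigma_n^\star$, and put

$$p_n=1-1/\kappa_n,\qquad q_n=\sqrt{\kappa_n}\,p_n.$$

**Theorem 4.1.** *Let all $M_n\ge1$. Put $e_n=p_n$ for the fixed design and $e_n=q_n$ for the adaptive design. Define*

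$$\mathcal G=\big\{n:e_n\ge C\sigma\sqrt{\ell/M_n}\big\},\qquad J=\sum_{n\in\mathcal G}\frac{M_ne_n^2}{r_n^2}P_n.$$

*If $r_{\min}^2\lambda_{\min}(J)\ge C\sigma^2\ell$, then with probability at least $1-\delta$,*

$$\|\widehat w-w^\star\|\le C\sigma\sqrt{\frac{\log(1/\delta)}{\lambda_{\min}(J)}}.$$

*At $z_n$, the fixed design uses $6M_n$ queries and the adaptive design at most $6M_n+C\log(2\kappa_n)$. If a bound $\min_n\kappa_n\ge\kappa_0>1$ is known, a modified choice of $g_n$ allows $\mathcal G=\{1,\dots,N\}$, with $C$ depending also on $\kappa_0$.*

The same matrix controls the lower bound, even for a procedure that is told all the eigenvalues.

**Theorem 4.2.** *For each $\eta^\uparrow$, there is an admissible noise distribution with the following property. Fix $w^\star$, the references, the eigenvalues of the metrics, and budgets $M_n\ge1$. Let $J^\star=\sum_{n=1}^NM_nq_n^2P_n/r_n^2$. There is a second copunctal point $w$ with*

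$$\|w-w^\star\|=c\,\big(r_{\min}\wedge\sigma\lambda_{\min}(J^\star)^{-1/2}\big)$$

*such that every adaptive procedure asking at most $M_n$ queries at each $z_n$ has error at least $\|w-w^\star\|/2$, with probability at least $1/4$, under one of the two points.*

Substituting well-spread references into the two theorems gives the rate announced in the abstract.

**Corollary 4.3.** *Suppose the references are well spread, all $\kappa_n\asymp\kappa$, and it is known that $\kappa_n\ge2$. Allow $M\ge C\log(2\kappa)$ queries per color, and assume $NM\kappa\ge C\sigma^2\log N$. Then the minimax error at confidence $7/8$ is of order*

$$\frac{\sigma}{\sqrt{NM\kappa}}.$$

*The constants here also depend on those implicit in the hypotheses.*

## A. Proof of Theorem 3.1

Unless arguments are shown, $s_n,U_n,h_n$ are evaluated at $(w,w^\star)$, and $v=w-w^\star$. We have

$$s_n=\frac{\|P_nv\|}{\|w-z_n\|},\qquad1-\frac{\|v\|}{r_{\min}}\le\frac{\|w-z_n\|}{r_n}\le1+\frac{\|v\|}{r_{\min}}.\tag{3}$$

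The matrix $\Pi_n(w)-\Pi_n(w')$ has trace zero, rank at most two, and squared Frobenius norm $2s_n(w,w')^2$. Its nonzero eigenvalues are therefore $\pm s_n(w,w')$. In particular, a nonzero $U_n$ has operator norm $1$, Frobenius norm $\sqrt2$ and nuclear norm $2$.

### A.1. The basic inequality and part (a)

Let $\lambda=\langle S_n,\Pi_n(w^\star)\rangle$. Then $S_n\succeq\lambda I+g_nP_n$ and $\langle P_n,\Pi_n(w)\rangle=s_n^2$, so $\langle S_n,U_n\rangle\ge g_ns_n$. Also $|\langle B_n,U_n\rangle|\le2\tau_n$. Therefore

$$T(w,w^\star)\ge D(w)^2+Z(w),\qquad Z(w):=\sum_n\langle W_n/\nu_n,\,h_nU_n\rangle.\tag{4}$$

By (2),

$$\|\widehat w-w^\star\|\le\sup\{\|w-w^\star\|:T(w,w^\star)\le0\}.\tag{5}$$

If all $W_n=0$, then $T(w,w^\star)\le0$ forces $D(w)=0$. This proves (a).

### A.2. Part (b)

We use the sign pattern bound: $m\ge d\ge2$ real polynomials of degree at most $k$ on $\mathbb R^d$ realize at most $(50km/d)^d$ sign vectors in $\{-,0,+\}^m$ (Matoušek, 2002, Theorem 6.2.1).

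Fix $R>0$ and consider the shell $\{w:R\le D(w)\le2R\}$. For each $n$, write $x=w-z_n$ and $Q=xx^\top-\|x\|^2\Pi_n(w^\star)$. Then $U_n=Q/(\|x\|\|P_nx\|)$ whenever $P_nx\ne0$. Record the signs of the following polynomials in $w$, for $0\le k\le N$ and $1\le i,j\le d$:

$$\|P_nx\|^2,\qquad g_n^2\|P_nx\|^2-\Big(2\tau_n+\frac{2Rk\nu_n}N\Big)^2\|x\|^2,\qquad Q_{ij},\qquad Q_{ij}^2-\frac{k^2}{N^2}\|x\|^2\|P_nx\|^2.$$

There are at most $CN^2$ polynomials, of degree at most four, and hence at most $CN^{2d}$ sign vectors. Choose one representative in the shell for each sign vector occurring there.

In the shell, $h_n\in[0,2R]$ and the entries of $U_n$ lie in $[-1,1]$. The signs determine $h_n$ to within $2R/N$, and each entry of $U_n$ to within $1/N$. So the values of $h_nU_n$ at a point $w$ and at its representative $w'$ differ in Frobenius norm by at most $2\sqrt2R/N+2dR/N\le4dR/N$. Consequently,

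$$|Z(w)-Z(w')|\le4dR\max_n\|W_n\|_F/\nu_n.$$

By a union bound over matrix entries, this maximum is at most $C\sqrt\ell$ with probability at least $1-\delta/2$.

At a representative, $Z(w')$ has variance proxy $2D(w')^2\le8R^2$. Thus $\mathbb P\{Z(w')\le-R^2/2\}\le e^{-R^2/64}$. Take $R^2=4^jC_0\ell$ for $j=0,1,\dots$. For $C_0$ large, the total failure probability over all shells and representatives is at most

$$\sum_{j\ge0}CN^{2d}\exp(-4^jC_0\ell/64)\le\delta/2.$$

Outside these failure events, (4) gives $T(w,w^\star)\ge R^2/2-CR\sqrt\ell$ on each shell, which is positive for $C_0$ large. Hence, with probability at least $1-\delta$,

$$T(w,w^\star)>0\quad\text{whenever }D(w)^2\ge C_0\ell.\tag{6}$$

Together with (5), this proves (b).

### A.3. Part (c)

When all $\tau_n=0$, (3) gives $D(w)\ge\|v\|_{\mathcal I}/(1+\|v\|/r_{\min})$. If $\|v\|>r_{\min}/2$, then $D(w)^2\ge r_{\min}^2\lambda_{\min}(\mathcal I)/9$. By the hypothesis and (6) at level $\delta/2$, all such points have $T(w,w^\star)>0$ with probability at least $1-\delta/2$.

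The remaining points satisfy $D(w)^2\ge\frac49\|v\|_{\mathcal I}^2$. For $R>0$, let $V_R$ be the unit ball of the norm

$$\|v\|_{(R)}=\frac{\|v\|_{\mathcal I}}R\vee\frac{2\|v\|}{r_{\min}}.$$

Put $u_n=(w^\star-z_n)/r_n$. For $v\in V_R$, the vector $w-z_n$ is parallel to $u_n+\psi_n(v)$, where $\psi_n(v)=P_nv/(r_n+u_n^\top v)$. This vector has norm at least one. So for $w'=w^\star+v'$ with $v'\in V_R$,

$$s_n(w,w')\le\|\psi_n(v)-\psi_n(v')\|\le\frac{2\|P_n(v-v')\|}{r_n}+\frac{4\|P_nv'\|\,\|v-v'\|}{r_n^2}.$$

By Minkowski's inequality,

$$\Big(\sum_n\frac{g_n^2}{\nu_n^2}s_n(w,w')^2\Big)^{1/2}\le2\|v-v'\|_{\mathcal I}+\frac{4R\|v-v'\|}{r_{\min}}\le4R\|v-v'\|_{(R)}.$$

Therefore $Z(w)-Z(w')=\sum_ng_n\nu_n^{-2}\langle W_n,\Pi_n(w)-\Pi_n(w')\rangle$ has variance proxy $32R^2\|v-v'\|_{(R)}^2$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) concerns a process whose increments have variance proxy $K^2\operatorname{dist}^2$. With probability at least $1-2e^{-x^2}$, its oscillation is at most $CK\big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+x\operatorname{diam}\big)$, where $\mathcal N$ is the covering number. In its own norm, $V_R$ has diameter $2$ and $\mathcal N(\epsilon)\le(3/\epsilon)^d$ for $\epsilon\le1$. Since $Z(w^\star)=0$, we get $\sup_{V_R}|Z|\le CR(1+x)$ with that probability.

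Let $R_j^2=4^jC_0'\log(1/\delta)$, and apply this with $R=2R_j$ and $x=c_1R_j$. Choose $c_1$ small and then $C_0'$ large. With probability at least $1-\delta/2$, we then have $\sup_{V_{2R_j}}|Z|\le R_j^2/3$ for all $j\ge0$. Since $1/3<4/9$, (4) gives $T(w,w^\star)>0$ whenever $\|v\|\le r_{\min}/2$ and $\|v\|_{\mathcal I}\ge R_0$. By (5), the error is at most $R_0/\sqrt{\lambda_{\min}(\mathcal I)}$. ∎

## B. The geometry of the modulus and lower bounds

**Proof of Lemma 3.2.** Let $F(v)^2$ be the sum in the definition of $\rho$. The function $F$ is convex with $F(0)=0$, so $F(v/\sqrt K)\le F(v)/\sqrt K$. This gives the last claim.

Put $\Phi(v)=v/(1+\|v\|/r_{\min})$. The two sides of (3) give

$$F(\Phi(v))\le D(w^\star+v),\qquad D(w^\star+\Phi(v))\le F(v).$$

Suppose $\rho(t)\le r_{\min}/2$. If $D(w^\star+v)^2\le t$, the first inequality yields $\|v\|\le\rho(t)(1+\|v\|/r_{\min})$, so $\|v\|\le2\rho(t)$. If $F(v)^2\le t$, the second yields $\Omega(t)\ge\|\Phi(v)\|\ge\frac23\|v\|$. ∎

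**Lemma B.1.** *Let $\phi$ be the angle between $x-z_i$ and $x-z_j$. If $s_n(w,x)\le b_n$ for $n=i,j$ and $b_i+b_j<\sin\phi$, then*

$$\|w-x\|\le\frac{b_i\|x-z_i\|+b_j\|x-z_j\|}{\sin\phi-b_i-b_j}.$$

*Proof.* The sine of the angle between two lines is the operator norm distance between their projections, so it obeys the triangle inequality. Passing through the direction of $w-x$ gives

$$\|w-x\|\sin\phi\le\sum_{n=i,j}\|(I-\Pi_n(x))(w-x)\|=\sum_{n=i,j}s_n(w,x)\|w-z_n\|.$$

Use $\|w-z_n\|\le\|x-z_n\|+\|w-x\|$ and rearrange. ∎

**Proof of Corollary 3.3.** Let $x$ be the apex of the triangle, and let $n\in\{i,j\}$. The direction $x-z_n$ minimizes the Rayleigh quotient of $\widehat\Sigma_n$. As in Appendix A.1,

$$0\ge\langle\widehat\Sigma_n,U_n(x,w^\star)\rangle\ge g_ns_n(x,w^\star)-2\tau_n.$$

Thus $s_n(x,w^\star)\le\beta_n$. Every $w$ with $D(w)=0$, including $w^\star$, then has $s_n(w,x)\le2\beta_n$. By Lemma B.1, each such point is within $4(\beta_i\|x-z_i\|+\beta_j\|x-z_j\|)/\sin(\theta_i+\theta_j)$ of $x$. So $\Omega(0)$ is at most twice this distance. Theorem 3.1(a) and the law of sines finish the proof. ∎

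**Proof of Theorem 3.4.** (a) Choose $w$ with $\|w-w^\star\|>r$ and $D(w)^2\le\log\frac1{4\delta}$. Fix $\lambda>\max_ng_n$, and let $m_n=\tau_n\wedge(g_ns_n/2)$. The two instances are

$$(S_n,B_n)=(\lambda I-g_n\Pi_n(w^\star),\,-m_nU_n)\quad\text{and}\quad(S_n,B_n)=(\lambda I-g_n\Pi_n(w),\,m_nU_n).$$

In both, let $W_n/\nu_n$ be standard Gaussian on the space of symmetric matrices with the Frobenius inner product. The means of $\widehat\Sigma_n$ differ by $\nu_nh_nU_n$, so the Kullback–Leibler divergence is $D(w)^2$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$ (Tsybakov, 2009, Chapter 2). Apply this to the test that picks the point nearer to the estimate. If $r<\Omega(0)$, choose $w$ with $D(w)=0$. The two means then coincide, and we may take $W_n=0$.

(b) Take $z_n=(n,0)$ and $g_n^2/\nu_n^2=(\log N)/12$. Use the Gaussian construction above with copunctal points $w_k=(k,\epsilon)$, $1\le k\le N$. As $\epsilon\to0$, we have $s_n(w_k,w_l)\to0$ for $n\notin\{k,l\}$. So for small $\epsilon\in(0,1)$, all pairwise divergences are at most $(\log N)/4$.

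By Fano's inequality, any guess of $k$ has average error probability at least $1-(\frac14\log N+\log2)/\log N\ge\frac12$. An estimate with error below $1/2$ would identify $k$, which proves the second property.

For the first, take $w^\star=w_k$. Then $D(w)^2\le t$ forces every $s_n\le b:=\sqrt{12t/\log N}\le0.1$. Lemma B.1, applied to $z_k$ and a neighbor, gives $\Omega(t)\le b(1+\sqrt2)/(2^{-1/2}-2b)\le5b\le20\sqrt{t/\log N}$. ∎

## C. Proofs for perceptual adjustment queries

When working at one reference, we drop the index $n$. The metric $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2$ and orthonormal eigenvectors $u_1,u_2$, with $u_2$ along the confusion line.

### C.1. Calibration

**Lemma C.1.** *With at most $C\log(2\kappa)$ adaptive queries, one can find $\Gamma$ such that $c_0\Gamma\preceq\Sigma\preceq4\Gamma$ almost surely, where $c_0=3(1-\bar\eta)^2/64$.*

*Proof.* Put $\alpha=\sqrt{1-\bar\eta}$, $\alpha'=\sqrt{1+\bar\eta}$ and $L=\lceil\alpha'/\alpha\rceil$. A query along $x$ produces a vector $\gamma x$ with $\|\gamma x\|_\Sigma\in[\alpha,\alpha']$. Let $a,b$ be the vectors produced from $y_1,y_2$.

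In each round, query $b-ta$ for every multiple $t$ of $1/(2L)$ in $[-L,L]$. If some response has $\gamma\ge2$, replace $b$ by the corresponding $\gamma(b-ta)$ and repeat. Otherwise stop.

Let $\Delta=\min_{t\in\mathbb R}\|b-ta\|_\Sigma$. Initially $\Delta\ge\alpha/\sqrt\kappa$. Each replacement at least doubles $\Delta$, and always $\Delta\le\alpha'$. Hence there are at most $\log_2(L\sqrt\kappa)$ replacements, and each round costs $4L^2+1$ queries.

At termination, every grid value has $\|b-ta\|_\Sigma>\alpha/2$. The minimizing $t$ lies in $[-L,L]$ by Cauchy–Schwarz, so it is within $1/(4L)$ of the grid. Pythagoras gives $\alpha^2/4\le\Delta^2+\alpha^2/16$. With $A=[a,b]$, the matrix $A^\top\Sigma A$ therefore has determinant $\|a\|_\Sigma^2\Delta^2\ge3\alpha^4/16$ and trace at most $4$. Its eigenvalues lie in $[c_0,4]$. Take $\Gamma=(AA^\top)^{-1}$. ∎

### C.2. Proof of Theorem 4.1

The variable $\zeta=1/(1+\eta)$ lies in an interval of length $\sigma$ inside $[1/2,1/(1-\bar\eta)]$. Its mean $\mu$ is at least $1$ by Jensen's inequality.

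Let $F_k$ be the symmetric matrices with $y_l^\top F_ky_l=\mathbf 1\{k=l\}$. Writing $H=A^\top\Sigma A$, a batch in frame $A$ satisfies

$$A^\top\widehat\Sigma A=\sum_{k=1}^3\bar\zeta_k\,(y_k^\top Hy_k)F_k,$$

where the $\bar\zeta_k$ are independent averages of $M$ copies of $\zeta$. This gives three facts.

1. By Hoeffding's lemma, $\langle A^\top(\widehat\Sigma-\mu\Sigma)A,X\rangle$ has variance proxy $C\sigma^2\|H\|_{\rm op}^2\|X\|_F^2/M$ for every fixed matrix $X$.
2. Almost surely, $\|A^\top\widehat\Sigma A\|_{\rm op}\le C\|H\|_{\rm op}$.
3. If $A$ has orthogonal columns, then $\frac12\operatorname{tr}\Sigma\le\operatorname{tr}\widehat\Sigma\le\operatorname{tr}\Sigma/(1-\bar\eta)$. To see this, compute the trace in the basis of normalized columns.

Condition on all calibrations and all first batches $\widetilde\Sigma_n$. This fixes $g_n$, $\nu_n$ and the frames, and the final batches are independent. We verify Assumption 2.1 with $B_n=0$, together with

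$$g_n/\nu_n\ge c\,e_n\sqrt{M_n}/\sigma\qquad(n\in\mathcal G).\tag{7}$$

**Colors using frame $I$.** Take $S=\mu\Sigma$ and $W=\widehat\Sigma-\mu\Sigma$. By facts 1 and 3, for $C_1$ large, $\nu$ is a valid noise scale and $\nu\asymp\sigma\lambda_1/\sqrt M$.

Apply fact 1 to the first batches and take a union bound. For $C_2$ large, with probability at least $1-\delta/2$, every such color has $\|\widetilde\Sigma-\mu\Sigma\|_{\rm op}\le C_2\nu\sqrt\ell/2$. This event is determined by the conditioned data. On it, Weyl's inequality gives

$$\mu(\lambda_1-\lambda_2)-2C_2\nu\sqrt\ell\le g\le\mu(\lambda_1-\lambda_2).$$

So $g$ is a valid gap bound. The adaptive design uses frame $I$ only when $\kappa\le4C_3/c_0$, so $e\asymp p=(\lambda_1-\lambda_2)/\lambda_1$ in both designs. For a color in $\mathcal G$, it follows that $g\ge(\lambda_1-\lambda_2)/2$, which proves (7).

If $\kappa_0$ is known, use instead $g=\frac12(1-\bar\eta)(1-1/\kappa_0)\operatorname{tr}\widetilde\Sigma$. Fact 3 shows that $g\le\lambda_1-\lambda_2$, and (7) then holds at every such color.

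**Colors using a calibrated frame.** Here $\|H\|_{\rm op}\le4$, $\|A^{-1}u_i\|^2=u_i^\top\Gamma u_i\le\lambda_i/c_0$, and $c_0\Lambda_i\le\lambda_i\le4\Lambda_i$. We count only the off-diagonal error as noise:

$$W=(u_1^\top\widehat\Sigma u_2)(u_1u_2^\top+u_2u_1^\top),\qquad S=\widehat\Sigma-W.$$

Use fact 1 with $X=(A^{-1}u_1)(A^{-1}u_2)^\top$. Since $u_1^\top\Sigma u_2=0$, the entry $u_1^\top\widehat\Sigma u_2$ has variance proxy $C\sigma^2\lambda_1\lambda_2/M$. So $\nu$ is valid for $C_4$ large.

The matrix $S$ is random, but its eigenvectors are exactly $u_1,u_2$. By facts 2 and 3,

$$u_1^\top Su_1-u_2^\top Su_2=\operatorname{tr}\widehat\Sigma-2u_2^\top\widehat\Sigma u_2\ge\lambda_1/2-C\lambda_2,$$

where $C$ does not depend on $C_3$. Since $\kappa\ge c_0C_3/4$, the right side is at least $\lambda_1/4\ge g$ for $C_3$ large. Finally, $g/\nu\ge c\sqrt{M\kappa}/\sigma\ge cq\sqrt M/\sigma$, which is (7).

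By (7), $\mathcal I\succeq cJ/\sigma^2$. Applying Theorem 3.1(c) conditionally, at level $\delta/2$, completes the proof. ∎

### C.3. Proof of Theorem 4.2

**The noise distribution.** Let $b=\frac12\log(1+\eta^\uparrow)$, so that $b\ge c\sigma$. Let $\xi$ have density $f(x)=b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, and set $1+\eta=e^\xi/\mathbb Ee^\xi$. Then $\mathbb E\eta=0$ and $1+\eta\in[e^{-2b},e^{2b}]$, so $|\eta|\le\eta^\uparrow$.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/(4b^2)$. For any shift $t$, the Hellinger affinity therefore satisfies

$$\int\sqrt{f(x)f(x-t)}\,dx=1-\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-t)}\big\|_{L^2}^2\ge1-\frac{\pi^2t^2}{8b^2}.\tag{8}$$

**One query.** Take $w=w^\star+v$, with $v$ a bottom eigenvector of $J^\star$ of the stated length and $c\le1/2$. Rotate each metric so that its major axis passes through $w$. By (3), the rotation angle is at most $\frac\pi2s_n\le\pi\|P_nv\|/r_n$. By the AM–GM inequality,

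$$\Big|\frac{d}{d\phi}\log(\lambda_1\sin^2\phi+\lambda_2\cos^2\phi)\Big|\le\frac{\lambda_1-\lambda_2}{\sqrt{\lambda_1\lambda_2}}=q_n.$$

Now $2\log\gamma=\log(1+\eta)-\log(a^\top\Sigma_n^\star a)$. For any query at $z_n$, changing $w^\star$ to $w$ thus shifts the law of $2\log\gamma$ by at most $\pi q_n\|P_nv\|/r_n$. By (8), the two response laws have affinity at least $1-\epsilon_n$, where $\epsilon_n=Cq_n^2\|P_nv\|^2/(\sigma^2r_n^2)$. For $c$ small,

$$\sum_nM_n\epsilon_n=C\,v^\top J^\star v/\sigma^2\le1/8.$$

**All queries.** Fix the internal randomness of the procedure, and add dummy queries so that every budget is exhausted. Consider any history that leaves $m_n$ queries at each $z_n$. By backward induction, the two conditional laws of the remaining responses have affinity at least $\prod_n(1-\epsilon_n)^{m_n}$.

The full transcripts therefore have affinity at least $7/8$, and total variation distance at most $\sqrt{1-(7/8)^2}<1/2$. The two error probabilities of any test sum to at least $1/2$, and this remains true after averaging over the internal randomness. Applying this to the test that picks the point nearer to the estimate proves the theorem. ∎
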